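# Correlation volume and low-temperature mobility edge of the trap model on regular networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bouchaud's trap model on a random regular graph, a system hops between energy minima with exponentially distributed depths. Numerical cavity calculations have suggested that the slowest relaxation modes are localised, and that the extended modes next to them occupy sparse clusters of traps. We ask how sparse these modes are, and give a rigorous answer in the limit of infinite system size, for every fixed connectivity $c\ge3$. At fixed temperature $T$, the modes of sufficiently small relaxation rate $r$ are extended, but as $r\to0$ their spectral weight is carried by a fraction $e^{-(1+o(1))L}$ of the traps. We compute $L$ explicitly: it grows as $r^{-T/2}$ for $T\le2$ and as $r^{-1}\ln(1/r)$ for $T>2$. For $T\to0$ we prove a localisation transition in which the slow modes are extended and the fast ones localised, and locate it to leading order. The fraction of extended modes is asymptotic to $4(1-1/c)\ln(c-1)\,T$.

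## 1 Introduction

The slow evolution of a glass can be pictured as a sequence of activated jumps between minima of an energy landscape. The trap model [1, 2] retains only the depths of these minima and the network of allowed jumps. The eigenvalues of its master operator give the relaxation rates, and the eigenvectors show which traps relax together.

Margiotta, Kühn and Sollich [3] studied this operator on sparse random graphs with the cavity method. They found a mean-field tail $r^{T-1}$ in the density of states (DOS), and reported a mobility edge below which all modes are localised. They also suggested that the extended modes in the tail are concentrated on extensively many clusters. Later work treated the local DOS averaged at fixed trap depth [4]. For the related Barrat–Mézard model, Tapias and Sollich [5] measured sparsity numerically through the *correlation volume*, the ratio of the mean to the typical local DOS.

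The closest rigorous results concern the Anderson model on the tree of degree $c$ [6]. At weak disorder, Aizenman proved localisation at energies $|E|>c$ [7]. Aizenman and Warzel showed that rare resonances produce extended states for $|E|<c$ [8], and Drogin and Smart proved pure absolute continuity for $|E|<c-\epsilon$ [9]. Mobility edges have been located at large degree by Bapst [10] and by Aggarwal and Lopatto [11], and transferred to finite graphs in [12].

These results leave the trap model open. Its eigenvalue equation is an Anderson problem at exactly the borderline energy $c$, with a heavy-tailed potential of strength $r$. Moreover, the criterion of [8] shows that the local DOS is positive without determining its size. The known asymptotic formulae for the correlation volume near a mobility edge [13, 14] rest on non-rigorous methods.

In this work we determine the logarithm of the correlation volume of the slow modes, including its constant, at every fixed connectivity and temperature. The volume is finite, so the slowest modes of the infinite system are extended, contrary to the numerical indication in [3]. The same calculation gives the leading-order phase diagram at low temperature.

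Three ideas in the proof come from earlier work. The projection of complex cavity fields onto the real line, with a density bound propagated through the recursion, is used in [9]. Probing a tree through an attached wire goes back to Miller and Derrida [15]. Comparing a nonlinear recursion with a linear one on a finite interval is in the spirit of Brunet and Derrida [16]. We combine them into matching upper and lower bounds, and solve the resulting linear problem.

Section 2 defines the model and section 3 states the results. Section 4 reduces the cavity equation to linear inequalities, which are analysed in section 5. Section 6 deduces the theorems and section 7 discusses them. Two appendices contain the perturbative estimates.

## 2 Problem set-up

Let $\mathbf A$ be the adjacency matrix of a random regular graph with $N$ nodes and connectivity $c=K+1\ge3$. The waiting times $\tau_x$ are independent, with density $T\tau^{-T-1}$ on $[1,\infty)$. Minus the symmetrised master operator is
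$$\mathbf H=\tau^{-1/2}(\mathbf I-\mathbf A/c)\,\tau^{-1/2},\qquad 0\le \mathbf H\le2. \tag{1}$$
Its eigenvalues $r_n$ are the relaxation rates, and we write $\mathbf v_n$ for its normalised eigenvectors. For $z=r+\mathrm i\eta$, the **local DOS** is
$$\rho_x(z)=\pi^{-1}\operatorname{Im}(\mathbf H-z)^{-1}_{xx}=\sum_n\delta_\eta(r-r_n)\,v_{n,x}^2,$$
where $\delta_\eta$ is a Lorentzian of width $\eta$.

As in [3], we let $N\to\infty$ before $\eta\to0$. The graph converges locally to the $c$-regular tree, and the resolvent is a uniform limit of polynomials in $\mathbf H$. The empirical distribution of the $\rho_x(z)$ therefore converges to the law of $\rho_0(z)$ at the root of that tree. From now on $\mathbf H$ acts on the tree, and $\mu_0$ is its spectral measure at the root.

**Extended** means absolutely continuous spectrum, and **localised** means pure point spectrum. The corresponding fractions of modes are $\pi_{\rm ext}=\mathbb E\mu_0^{\rm ac}(\mathbb R)$ and $\pi_{\rm loc}=\mathbb E\mu_0^{\rm pp}(\mathbb R)$.

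Put $V=cz\tau$. The **cavity field** $\Gamma$ is the root entry of the resolvent of $\mathbf H$ restricted to a $K$-ary branch, divided by $c$ times the waiting time at that root. We write $Y=\operatorname{Im}\Gamma>0$. With independent copies $\Gamma_i$, the Schur complement formula gives
$$\Gamma=\frac1{c-V-\sum_{i=1}^K\Gamma_i},\qquad (\mathbf H-z)^{-1}_{00}=\frac{c\tau_0}{c-V_0-\Sigma},\qquad \Sigma=\sum_{i=1}^{c}\Gamma_i. \tag{2}$$
For each $T$ and almost every $r$, these quantities almost surely have finite nonzero limits as $\eta\to0$. Exceptional $r$ are excluded whenever $\eta=0$. The DOS is $\rho(r)=\mathbb E\rho_0(r)$.

Set $b=K-1/K$. We shall see that a trap is resonant when $cr\tau\approx b$. The results involve two single-trap averages, a density of resonances $\nu$ and an absorption rate $a$:
$$\nu=\frac cK\,T\Big(\frac{cr}b\Big)^T,\qquad a=\frac cK\ \mathrm{p.v.}\,\mathbb E\,\frac{cr\tau}{cr\tau-b}. \tag{3}$$
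Define $\alpha=a/(2\ln K)$, $\kappa=\sqrt{\nu/\ln K}$ and, when $\alpha<\kappa$,
$$L=\int_0^\infty\frac{ds}{\kappa-2\alpha s+\kappa s^2}. \tag{4}$$
For $|\alpha|<\kappa$ this equals $\arccos(-\alpha/\kappa)/\sqrt{\kappa^2-\alpha^2}$.

## 3 Slow modes and low temperature

### 3.1 Slow mode limit: $r\to0$

Let $\mathbb P^*$ be the probability measure with density $\rho_0(r)/\rho(r)$ relative to $\mathbb P$. It describes a trap chosen in proportion to its spectral weight at rate $r$.

**Theorem 1.** *Fix $c\ge3$ and $T>0$.*

*(i) There is $r_0>0$ such that, almost surely, the spectrum in $(0,r_0)$ is purely absolutely continuous, with $\rho_0(r)>0$ almost everywhere.*

*(ii) As $r\to0$, we have $\rho(r)\sim T\big(\tfrac K{K-1}\big)^Tr^{T-1}$ and*
$$\frac1L\ln\frac{\rho_0(r)}{\rho(r)}\longrightarrow\begin{cases}-1&\text{in }\mathbb P\text{-probability},\\ +1&\text{in }\mathbb P^*\text{-probability}.\end{cases} \tag{5}$$

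Taking the median as the typical value, the correlation volume is thus $e^{(1+o(1))L}$. Evaluating (4) gives
$$L\sim\begin{cases}\dfrac\pi2\sqrt{\dfrac{K\ln K}{cT}}\Big(\dfrac{K-1}{Kr}\Big)^{T/2},&T<2,\\[3mm] \dfrac{(T-1)(T-2)}{T}\,\dfrac{(K-1)\ln K}{c}\,\dfrac{\ln(1/r)}r,&T>2.\end{cases} \tag{6}$$
At $T=2$, $rL$ tends to a positive constant.

By (5) and Markov's inequality, the traps with $\rho_x>e^{(1-\epsilon)L}\rho$ form a fraction at most $e^{-(1-\epsilon)L}$ of the network and carry all but $o(1)$ of the spectral weight. Conversely, any fraction $e^{-(1+\epsilon)L}$ of the traps carries weight $o(1)$. This makes the concentration suggested in [3] quantitative, for the weight averaged over a narrow spectral window.

### 3.2 Low temperature limit: $T\to0$

**Theorem 2.** *Fix $c\ge3$ and let $\Theta=4(K/c)\ln K$.*

*(i) For every $\epsilon\in(0,1)$ there is $T_0>0$ with the following property. For $T<T_0$, almost surely, the spectrum is purely absolutely continuous in $\{0<r^T<(1-\epsilon)\Theta T\}$ and pure point in $\{r^T>(1+\epsilon)\Theta T\}$.*

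*(ii) As $T\to0$, $\ \pi_{\rm ext}\sim1-\pi_{\rm loc}\sim\Theta T$.*

*(iii) If $T\to0$ and $r^T/(\Theta T)\to x\in(0,1)$, then, in probability,*
$$T\ln\frac{\rho_0(r)}{\tau_0}\longrightarrow-\frac{\arccos(-\sqrt x)}{2\sqrt{x(1-x)}}. \tag{7}$$

The scaling function in (7) does not depend on $c$. Its divergence as $(1-x)^{-1/2}$ has the exponent predicted for the Anderson model [13, 14].

The following heuristic explains the threshold. Summed over the sphere of radius $\ell$, the tunnelling amplitude decays as $e^{-a\ell}$. A resonance at that distance contributes a factor $4\nu\ell\ln K$. Summing over $\ell$ gives $4\nu\ln K/a^2=\kappa^2/\alpha^2$, which equals one when $r^T\approx\Theta T$.

## 4 The cavity method

### 4.1 Regimes and conventions

We work along an arbitrary sequence of pairs $(T,r)$ of one of four types:

- **(A)** $T$ is fixed and $r\to0$.
- **(B)** $T\to0$ and $\limsup r^T/(\Theta T)<1$.
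- **(C)** $T\to0$, $r^T\to0$ and $\liminf r^T/(\Theta T)>1$.
- **(D)** $T\to0$, $r\le2$ and $r^T\to q>0$.

Estimates hold for sufficiently late terms, uniformly for $0<\eta\le\eta_0(T,r)$, with $\eta_0$ as small as needed. Constants $C$ are uniform along the sequence. Constants $C'$ may depend on $(T,r)$ but not on $\eta$.

Both theorems will follow from the next statement.

**Proposition 3.** *In (A) and (B), for every $\epsilon>0$,*
$$\limsup_{\eta\to0}\mathbb P\big(|L^{-1}\ln Y+1|>\epsilon\big)\longrightarrow0.$$
*In (C) and (D), for every sufficiently late term, $Y/\eta$ is tight as $\eta\to0$.*

We first record the sizes of the parameters, which follow by integration against the density of $\tau$. In (B) and (C),
$$a\sim\tfrac cKr^T,\qquad \nu\sim\tfrac cKTr^T,\qquad \mathbb E\min(1,cr\tau)\sim r^T,\qquad \alpha^2/\kappa^2\sim r^T/(\Theta T).$$
In (A), $a$ and $\mathbb E\min(1,cr\tau)$ are $O(r^{\min(T,1)}\ln(1/r))$, which is $o(\kappa)$ for $T<2$. For $T>1$ both are of order $r$, and $a\sim-\frac c{K-1}\frac T{T-1}r$. These facts give (6).

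With $\sigma=|\alpha|+\kappa$, regimes (A)–(C) therefore satisfy
$$\sigma\to0,\qquad \mathbb E\min(1,cr\tau)=O(\sigma),\qquad \nu=O(\sigma^2). \tag{8}$$
In (A) and (B), the denominator in (4) is comparable to $\kappa+\sigma s+\kappa s^2$. Hence
$$(C\sigma)^{-1}\le L\le C\sigma^{-1}\ln(1/\sigma),\qquad \ln(1/\nu)=o(L). \tag{9}$$
We use two intermediate scales, $k=\lceil\sigma^{-1/4}\rceil$ and $t=\sigma^{-1/2}$.

### 4.2 Real cavity fields

For a complex random variable $\zeta$, let $\tilde\zeta=\operatorname{Re}\zeta+\xi\operatorname{Im}\zeta$, where $\xi$ is an independent standard Cauchy variable. Given $\zeta$, its law is harmonic measure on $\mathbb R$ seen from $\zeta$. This family of laws respects independent sums and real Möbius maps. The pair $(\Gamma,\tilde\Gamma)$ is therefore reproduced in law by applying (2) to both components of independent pairs $(V,\tilde V)$ and $(\Gamma_i,\tilde\Gamma_i)$.

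Tail bounds transfer from $\tilde\Gamma$ to $\Gamma$, because $\mathbb P(|\Gamma-x|>s)\le4\,\mathbb P(|\tilde\Gamma-x|>s)$ for real $x$.

The field felt at a node of a fixed path is $X=c-V-\sum_{i=2}^K\Gamma_i$. Its real version $\tilde X$ is the same expression in $\tilde V$ and the $\tilde\Gamma_i$. Put
$$\Delta=\tilde\Gamma-\frac1K,\qquad S=\tilde V+\sum_{i=1}^K\Delta_i,\qquad W=\tilde V+\sum_{i=2}^K\Delta_i.$$
Then
$$\Delta\overset{d}=\Phi(S),\qquad \Phi(s)=\frac s{K(K-s)},\qquad \tilde X=K+\frac1K-W. \tag{10}$$
We write $p_U$ for the density of a real variable $U$. The next two lemmas are proved in appendix A.

**Lemma 4.** *In all four regimes, for each fixed $\delta>0$, the densities of $\tilde V,\Delta,S,W$ are at most $C_\delta\nu$ on $[\delta,\infty)$. Also $p_{\tilde\Gamma}(x)\le C_\delta\nu/x^2$ for $|x|\ge(1+\delta)/K$.*

**Lemma 5.** *In (A)–(C) the following hold.*

*(a) $\mathbb E\min(1,|\Delta|)$ and $\mathbb E\min(1,|W|)$ are $O(\sigma)$.*

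*(b) On any sequence of intervals shrinking to $2/K$, $\ p_{\tilde X}\le(1+o(1))\nu/b$.*

*(c) Suppose $\mathbb P(|\Gamma-\tilde\Gamma|>h)\to0$ for some $h=h(T,r)\in(0,\sigma]$. On the same intervals, the density of $\tilde X$ restricted to the event $|X-\tilde X|\le h/\sigma$ is at least $(1-o(1))\nu/b$.*

### 4.3 A linear inequality

For $\operatorname{Im}\gamma>0$ define
$$u(\gamma)=\mathbb E\,\frac{Y\operatorname{Im}\gamma}{|1-\gamma\Gamma|^2}.$$
Here $4u$ is the mean transmission probability into a branch from a wire with cavity field $\gamma$. We have $0<u\le\min\{1/4,\operatorname{Im}\gamma/(c\eta)\}$.

Substituting (2), with $X$ independent of $\Gamma$, gives
$$u(\gamma)=K\,\mathbb E\frac{Y\operatorname{Im}\gamma}{|X-\gamma-\Gamma|^2}+u_0(\gamma),\qquad u_0(\gamma)=\mathbb E\frac{c\eta\tau\operatorname{Im}\gamma}{|X-\gamma-\Gamma|^2}. \tag{11}$$
The imaginary part in the denominator has modulus at least $\operatorname{Im}\gamma+c\eta$, and $\tau p_\tau(\tau)\le T$. Integration over $\tau$ therefore yields
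$$0\le u_0(\gamma)\le C'\min(\eta,\operatorname{Im}\gamma). \tag{12}$$
For real $x$,
$$u\Big(\frac1{x-\gamma}\Big)=\mathbb E\frac{Y\operatorname{Im}\gamma}{|x-\gamma-\Gamma|^2}. \tag{13}$$

For a finite measure $\mu$ on $\mathbb R$, define
$$\mathcal T_\mu F(\gamma)=K\int F\Big(\frac1{x-\gamma}\Big)\mu(dx).$$
The function $X\mapsto(X-\gamma-\Gamma)^{-1}$ is bounded and holomorphic in the lower half-plane, so it equals its average over $\tilde X$. Jensen's inequality and (13) give $u\le\mathcal T_\mu u+u_0$ when $\mu$ is the law of $\tilde X$.

### 4.4 Decomposition into blocks

Put $\theta=(1+\delta)/K$, with $\delta=1/50$ in (A)–(C) and $\delta=q/50$ in (D). Call a real number $x$ **quiet** if $|x|\ge\theta+1/\theta$. For such $x$, the map $\gamma\mapsto1/(x-\gamma)$ preserves $[-\theta,\theta]$. The non-quiet values lie in $[-c,c]$, and by Lemma 4 the density of $\tilde X$ on them is $O(\nu)$.

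Let $\mathcal Q$ and $\mathcal N$ be the operators $\mathcal T_\mu$ for the quiet and non-quiet parts of the law of $\tilde X$. A **block** consists of a value $x_0$ followed by a **stretch** of $\ell\ge0$ quiet values $x_1,\dots,x_\ell$.

For a stretch, put
$$\gamma_0=0,\qquad \gamma_i=\frac1{x_i-\gamma_{i-1}},\qquad J=\gamma_1\cdots\gamma_\ell,\qquad g'=\gamma_\ell.$$
Let $g$ be the value of $g'$ for the reversed stretch. Then $|g|,|g'|\le\theta$ and $|J|\le\theta^\ell$. By the Schur complement formula, the block sends $\gamma$ to
$$\gamma'=g'+J^2/d,\qquad d=x_0-\gamma-g. \tag{14}$$
With $W_i=K+1/K-x_i$, the identity $K-\gamma_i=K\gamma_i(K-\gamma_{i-1}-W_i)$ gives
$$K^{\ell+1}|J|=(K-g')R,\qquad R=\prod_{i=1}^\ell\Big|\frac{K-\gamma_{i-1}}{K-\gamma_{i-1}-W_i}\Big|. \tag{15}$$

Call a stretch **clean** if $\ell\ge k$ and $|W_i|\le1/k$ at its first $k$ and last $k$ sites. Since
$$\gamma_i-1/K=\gamma_i\,(W_i+\gamma_{i-1}-1/K)/K, \tag{16}$$
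a clean stretch has $g,g'=1/K+O(1/k)$. The next lemma is proved in appendix B.

**Lemma 6.** *In (A)–(C), let $x_1,\dots,x_\ell$ be independent copies of $\tilde X$, and put $\hat R=R\exp(\sigma^{1/4}|\ln R|)$. There is $\epsilon_*=o(\sigma)$ such that, uniformly in $\ell$:*

*(a) $\mathbb E[\hat R;\text{ all quiet}]\le(1+o(1))e^{-(a-\epsilon_*)\ell}$ for $\ell\ge0$;*

*(b) $\mathbb E[\hat R;\text{ all quiet, not clean}]\le o(1)\,e^{-(a-\epsilon_*)\ell}$ for $\ell\ge k$;*

*(c) $\mathbb E[R;\text{ all quiet, clean},\ |\ln R|\le t]\ge(1-o(1))e^{-(a+\epsilon_*)\ell}$ for $k\le\ell\le\sigma^{-9/8}$.*

*Part (c) also holds if the law of $\tilde X$ is replaced by a smaller measure of mass $1-O(\sigma^2)$.*

Let $w=\mathcal Nu$, so that $u\le\mathcal Qu+w+u_0$. We iterate this inequality. By (14), the remainder satisfies
$$\mathcal T_\mu\mathcal Q^\ell u(\gamma)\le\frac{\mu(\mathbb R)K^{\ell+1}\theta^{2\ell}}{c\eta\operatorname{Im}\gamma},$$
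which tends to zero because $K\theta^2<1$. Thus $\mathcal T_\mu u\le\sum_\ell\mathcal T_\mu\mathcal Q^\ell(w+u_0)$ for every finite $\mu$. In particular,
$$w\le\mathcal B(w+u_0),\qquad \mathcal B=\sum_{\ell\ge0}\mathcal N\mathcal Q^\ell. \tag{17}$$

For $M\ge c$, let $\mathcal B_M$ be the same sum with $x_0$ integrated against $\nu\,dx$ on $[-M,M]$. Take $\gamma=\mathrm ih$ in (13), with $0<h\le1$, and integrate over $|x-\operatorname{Re}\Gamma|\le h+Y$. This gives
$$\mathbb E\big[\min(h,Y);\,|\Gamma|\le M/3\big]\le\nu^{-1}\,\mathcal B_M(w+u_0)(\mathrm ih). \tag{18}$$

Finally, put $Z(\gamma)=\operatorname{Im}\gamma/(1+|\gamma|^2)$ and $y(\gamma)=-\ln Z(\gamma)>0$. We claim that
$$w\le CZ. \tag{19}$$
Integrating (13) over the non-quiet $x$ gives $w\le C\operatorname{Im}\gamma$, which suffices for $|\gamma|\le2c$. Otherwise $\zeta=x-\gamma$ satisfies $|\zeta|\ge|\gamma|/2$. Let $s$ be whichever of $\pm|\zeta|$ is nearer to $\zeta$. Then $|s-\zeta|\le2|\operatorname{Im}\zeta|\le2|\zeta-\Gamma|$, so $|s-\Gamma|\le3|\zeta-\Gamma|$. By Lemma 4,
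$$\mathbb E\frac Y{|\zeta-\Gamma|^2}\le9\pi p_{\tilde\Gamma}(s)\le\frac C{|\gamma|^2},$$
which proves (19).

## 5 The typical cavity field

Fix a small $\epsilon>0$, and put $\alpha_\pm=\alpha\pm\epsilon\sigma$.

### 5.1 The effect of one block

Write $j=-2\ln|J|$, $y=y(\gamma)$ and $p_*=\min(y,j)$. From (14),
$$Z(\gamma')=\frac{J^2}{D^2}Z(\gamma),\qquad D^2=\frac{|d|^2+|g'd+J^2|^2}{1+|\gamma|^2}.$$
For $|x_0|\le M$, with constants depending on $M$,
$$D\asymp\max(|\operatorname{Re}d|,e^{-p_*})\ \text{ if }|\gamma|\le4M,\qquad D\asymp1\ \text{ otherwise}. \tag{20}$$
Call $\gamma$ **central** if $|\gamma-1/K|\le2\sigma^{1/5}$.

**Lemma 7.** *In (A)–(C) there is a constant $C_0\ge1$ with the following property. Let $f>0$ on $\mathbb R$, with $\ln f$ having Lipschitz constant $O(\sigma)$. Put $F=\sqrt Zf(y)$ at central points and $F=C_0\sqrt Zf(y)$ elsewhere. Then, uniformly in $\gamma$,*
$$\frac{\mathcal BF}{F}\le\frac{(1+o(1))\kappa^2}{f(y)}\int_{-2t}^ydm\int_m^\infty dy'\,e^{-\alpha_-(y+y'-2m)}f(y'). \tag{21}$$
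*The same bound holds for $\mathcal B_M$ with an additional factor $C_M$.*

*Proof.* Take $M=c$, fix the stretch, and first integrate over $x_0$. By (15),
$$K^{\ell+1}\sqrt{Z(\gamma')}\,f(y(\gamma'))=(K-g')R\sqrt{Z(\gamma)}\;D^{-1}f(y+j+2\ln D). \tag{22}$$
Put
$$I(j)=\int_{-t}^{p_*+t}f(y+j-2p)\,dp.$$
Since $\sigma t\to0$, the function $f$ varies by a factor $1+o(1)$ over distances $O(t)$.

Call $x_0$ *resonant* if $|\gamma|\le4M$ and $e^{-p_*}\sigma^{-1/5}\le|\operatorname{Re}d|\le\sigma^{1/5}$. For all other $x_0$, (20) shows that $-\ln D$ lies within $O(\ln(1/\sigma))$ of $0$ or of $p_*$. The integral of $D^{-1}$ over those $x_0$ is $O(\ln(1/\sigma))$. They therefore contribute $O(\nu I\ln(1/\sigma)/t)=o(\nu I)$ to the mean of $D^{-1}f$.

Resonant $x_0$ contribute $O(\nu I)$, by the substitution $|\operatorname{Re}d|=e^{-p}$. If the stretch is clean, then $\gamma'$ is central for these $x_0$. If $\gamma$ is also central, then
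$$D=(1+o(1))|\operatorname{Re}d|,\qquad x_0=2/K+O(\sigma^{1/5}),\qquad K-g'=b+o(1). \tag{23}$$
Use Lemma 5(b) and count both signs of $\operatorname{Re}d$. The integral of $K^{\ell+1}F(\gamma')$ over $x_0$ is then at most $2\nu R\,I(j)\sqrt{Z(\gamma)}$ multiplied by:

- $1+o(1)$, for a clean stretch and central $\gamma$;
- $C_1+o(1)$, for a clean stretch and any $\gamma$, where $C_1\ge1$ does not depend on $C_0$;
- $CC_0$, in every case.

We choose $C_0=C_1$.

Next we average over the stretch. The function $\ln I$ has Lipschitz constant $O(1/t)$, and (15) gives $|j-2\ell\ln K|\le2|\ln R|+C$. Hence $R\,I(j)\le(1+o(1))\hat R\,I(2\ell\ln K)$. Lemma 6(a,b) now yields
$$\frac{\mathcal BF}F\le\frac{(1+o(1))\,2\nu}{f(y)}\sum_{\ell\ge0}e^{-2\alpha_-\ell\ln K}I(2\ell\ln K).$$
The terms with $\ell<k$ carry an extra constant factor. They make up only a fraction $O(k/t)=o(1)$ of the sum, because all terms with $\ell\le t$ are comparable.

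The summand varies slowly, so the sum equals $(1+o(1))(2\ln K)^{-1}\int_0^\infty e^{-\alpha_-j}I(j)\,dj$. The substitution $m=y-p-t$, $y'=y+j-2p$ gives (21). For $\mathcal B_M$, the argument is the same, using only the last of the three bounds. ∎

### 5.2 The critical interval

For $\alpha<\kappa$, let $\varphi,\chi$ solve
$$\varphi'=-\alpha\varphi+\kappa\chi,\qquad \chi'=\alpha\chi-\kappa\varphi,\qquad \varphi(0)=0,\quad \chi(0)=1.$$
The ratio $s=\varphi/\chi$ obeys $s'=\kappa-2\alpha s+\kappa s^2$, so it increases from zero and blows up at $L$. Thus $\varphi>0$ on $(0,L]$ and $\chi(L)=0$. Integrating the first equation from $0$ and the second from $L$ gives
$$\varphi(y)=\kappa^2\int_0^ydm\int_m^Ldy'\,e^{-\alpha(y+y'-2m)}\varphi(y'),\qquad 0\le y\le L. \tag{24}$$
In other words, $L$ is the length of the interval on which the kernel in (21) is critical.

Since $\chi\ge0$ on $[0,L]$ and $\varphi''=(\alpha^2-\kappa^2)\varphi$, we also have
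$$-|\alpha|\le\varphi'/\varphi\le|\alpha|+1/y\qquad\text{on }(0,L]. \tag{25}$$

In (A) and (B), let $\varphi_\pm$ and $L_\pm$ correspond to the parameters $(\alpha_\pm,(1\mp\epsilon)\kappa)$. The comparison preceding (9) shows that $L_\pm=(1+O(\epsilon))L$.

### 5.3 Upper bound in regimes (A) and (B)

Put $y_0=\epsilon/\sigma$ and $L_1=L_--2y_0=(1+O(\epsilon))L$. Let $f(y)=\varphi_-(y+y_0)$ on $[-y_0/2,L_1]$. Continue it as a constant to the left, and as $f(L_1)e^{-\Lambda\sigma(y-L_1)}$ to the right, where $\Lambda=2+2/\epsilon$.

By (25), Lemma 7 applies to $f$, and
$$\int_{L_1}^\infty e^{-\alpha_-y'}f(y')\,dy'\le\int_{L_1}^{L_1+y_0}e^{-\alpha_-y'}\varphi_-(y'+y_0)\,dy'.$$
As $2t\le y_0/2$, comparison of (21) with (24) gives
$$\mathcal BF\le(1+o(1))(1+\epsilon)^{-2}F\le(1-\epsilon)F\qquad\text{on }\{y\le L_1\}.$$
On the same set, $\mathcal B_cF\le CF$.

Let $\|w\|=\sup w/F$. The function $e^{-y/2}/f(y)$ decreases, so (19) shows that $\|w\|$ is finite and that $w/F\le Ce^{-L_1/2}/f(L_1)$ on $\{y\ge L_1\}$. On $\{y\le L_1\}$, (17) gives
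$$w/F\le(1-\epsilon)\|w\|+\mathcal Bu_0/F.$$
There, by (12) and (14), both $\mathcal Bu_0$ and $\mathcal B_cu_0$ are at most $C'\sum_\ell K^\ell\min(\eta,\theta^{2\ell}e^{L_1})$. This tends to zero with $\eta$. For small $\eta$ we obtain
$$\|w\|\le Ce^{-L_1/2}/f(L_1).$$

Apply (18) with $M=c$ and $h=e^{-(1-\epsilon)L_1}$. Using (9),
$$\mathbb P(Y>h,\ |\Gamma|\le1)\le C\nu^{-1}h^{-1/2}e^{-L_1/2+O(\sigma L)}=e^{-\epsilon L_1/2+o(L)}.$$
By Lemma 5(a), $\Gamma\to1/K$ in probability. Hence $Y\le e^{-(1-C\epsilon)L}$ with probability tending to one, with $C$ independent of $\epsilon$.

### 5.4 Lower bound in regimes (A) and (B)

Put $h=e^{-L_+}$. We first show that, for late terms and all small $\eta$,
$$\mathbb P(Y>\sigma^5h)>\sigma^2. \tag{26}$$

Suppose this fails along a subsequence. Then $\mathbb P(|\Gamma-\tilde\Gamma|>\sigma^3h)=O(\sigma^2)$. The event $G=\{|X-\tilde X|\le\sigma^2h\}$ thus has probability $1-O(\sigma^2)$. Define
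$$\mu'=(1+\sigma^2)^{-2}\,\mathbb P(\tilde X\in\cdot\,,\ G).$$
Lemmas 5(c) and 6(c) apply to this measure. Let $\mathcal N',\mathcal B'$ be its operators, and put $w'=\mathcal N'u$.

*Reversing the inequality.* On $G$, if $\operatorname{Im}\gamma\ge h$, then $|X-\gamma-\Gamma|\le(1+\sigma^2)|\tilde X-\gamma-\Gamma|$. Equations (11) and (13) give
$$u\ge\mathcal T_{\mu'}u\qquad\text{on }\{\operatorname{Im}\gamma\ge h\}. \tag{27}$$

Along a block, each step multiplies the imaginary part by the squared modulus of the new field. Once that modulus is at most one it stays so, because quiet values have $|x|\ge2$. The imaginary part therefore first increases and then decreases. If it is at least $h$ at both ends of a block, it is at least $h$ throughout.

Let $y_1=\sigma^{-3/4}$, and let $\mathcal C$ be the compact set of central $\gamma$ with $y_1\le y(\gamma)\le L_+$. On $\mathcal C$ we have $\operatorname{Im}\gamma\ge h$, so iteration of (27) yields
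$$w'\ge\mathcal B'(w'\mathbf 1_{\mathcal C})\qquad\text{on }\mathcal C. \tag{28}$$

*A test function.* Put $F=\sqrt Z\varphi_+(y)\mathbf 1_{\mathcal C}$ and fix $\gamma\in\mathcal C$. In $\mathcal B'F(\gamma)$, retain only clean stretches with $|\ln R|\le t$, and values $|\operatorname{Re}d|=e^{-p}$ with
$$t\le p\le\min(y,2\ell\ln K)-4t.$$
These values are resonant, so $\gamma'$ is central and (23) holds.

Set $m=y-p$ and $y'=y+2\ell\ln K-2p$. Then $y(\gamma')=y'+O(t)$. By (25), such an error changes $\varphi_+$ by a factor $1+o(1)$ when $2y_1\le y'\le L_+-y_1$. Equation (22), together with Lemmas 5(c) and 6(c), gives
$$\mathcal B'F(\gamma)\ge(1-o(1))\kappa^2\sqrt Z\iint_{P'}e^{-\alpha_+(y+y'-2m)}\varphi_+(y')\,dm\,dy',$$
where
$$P'=\{5t\le m\le y-5t,\quad y'\ge m+5t,\quad 2y_1\le y'\le L_+-y_1\}.$$
By (9), all the lengths used lie in $[k,\sigma^{-9/8}]$.

To compare this with (24), contract the full domain $\{0\le m\le y,\ m\le y'\le L_+\}$ by the factor $1-\sigma^{1/8}$ about the point $(y/2,3L_+/4)$. The image lies in $P'$, since $\sigma^{1/8}y_1\gg t$ and $\sigma^{1/8}L_+\gg y_1$.

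Each point moves by $O(\sigma^{1/8}L)=o(1/\sigma)$, and $y'$ decreases only within $[3L_+/4,L_+]$. By (25), the contraction reduces the integrand by at most a factor $1-o(1)$. Consequently
$$\mathcal B'F\ge(1-o(1))(1-\epsilon)^{-2}F\ge(1+\epsilon)F\qquad\text{on }\mathcal C.$$
The function $w'$ is positive and continuous, so $\inf_{\mathcal C}w'/F$ is positive and finite. By (28), this infimum is at least $1+\epsilon$ times itself. The contradiction proves (26).

*From (26) to typical behaviour.* Consider generation $n=\lceil3\log_K(1/\sigma)\rceil$ of the branch. Each of the following events has probability tending to one.

- At least half of its nodes have $|V|\le1$ at every strict ancestor, by (8) and Markov's inequality.
- One of those nodes has $Y>\sigma^5h$. Their fields are independent of each other and of the ancestors' waiting times, so this follows from (26).
- Every field in generations $0,\dots,n$ has $|\Gamma|\le\sigma^{-2}$, by Lemma 4 and a union bound.

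By (2), each ancestor of the selected node then has $|\Gamma|\ge\sigma^2/C$. Also $Y\ge|\Gamma|^2Y_i$ for each child $i$. At the root, therefore,
$$Y\ge\sigma^5h\,(\sigma^2/C)^{2n}=e^{-L_+-o(L)}.$$
Since $\epsilon$ is arbitrary, this and section 5.3 prove Proposition 3 in (A) and (B).

### 5.5 The localised regimes (C) and (D)

In (C), take $f=1$ in Lemma 7. The double integral is at most $\alpha_-^{-2}$. For small $\epsilon$ we obtain, on the whole upper half-plane,
$$\mathcal BF\le(1-\epsilon)F,\qquad \mathcal B_MF\le C_MF,\qquad \sum_\ell K^\ell\,\mathbb E[|J|;\text{ all quiet}]\le C'. \tag{29}$$
The last bound follows from (15) and Lemma 6(a).

In (D), take $F=\sqrt Z$. By (20),
$$\mathcal BF\le C\nu F\sum_\ell K^\ell\,\mathbb E[|J|(1+j);\text{ all quiet}],$$
and likewise for $\mathcal B_M$. At every quiet site, $K|\gamma_i|\le1+\delta$. If $|x_i|\ge\theta+K/\delta$, then $K|\gamma_i|\le\delta$. This last event eventually has probability at least $q/2$, by Lemma 4 and because $\mathbb P(cr\tau>s)\to q$ for every fixed $s>0$.

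Since $1+\delta-q/2<1$, there is a fixed $s<1$ for which $\mathbb E[K|\gamma_i|^s;\text{ quiet}\mid\gamma_{i-1}]$ is bounded by a constant less than one. As $|J|(1+j)\le C|J|^s$, the sum is bounded. Since $\nu\to0$, (29) holds in (D) as well.

In both regimes we have
$$\int_{-M}^M\min\Big(\eta,\frac{J^2\operatorname{Im}\gamma}{|d|^2}\Big)dx_0\le C_M|J|\sqrt{\eta Z(\gamma)}.$$
For $|\gamma|\le4M$ this follows by integrating over all of $\mathbb R$. For larger $|\gamma|$, bound the minimum by the geometric mean.

By (12) and (29), $\mathcal Bu_0$ and $\mathcal B_Mu_0$ are therefore at most $C'\sqrt\eta\,F$. The supremum of $w/F$ is finite by (19), so (17) gives $w\le C'\sqrt\eta\,F$. Taking $h=s\eta$ in (18), we find
$$\mathbb P(Y>s\eta,\ |\Gamma|\le M/3)\le C'_M\,s^{-1/2}.$$
Lemma 4 gives $\mathbb P(|\Gamma|>M/3)\le C/M$. Thus $Y/\eta$ is tight, which completes the proof of Proposition 3. ∎

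## 6 Extended and localised modes

### 6.1 Spectral type

We use the following facts about rank-one perturbations ([17]; see also [8, Proposition 2.2]). Let $Q$ be the Stieltjes transform of a probability measure, and let $m_\lambda$ be the measure with transform $Q/(1+\lambda Q)$.

- If $\operatorname{Im}Q(r+\mathrm i0)>0$ for almost every $r$ in an interval, then $m_\lambda$ is purely absolutely continuous there for almost every $\lambda$.
- If $\operatorname{Im}Q(r+\mathrm i\eta)=O(\eta)$ for almost every $r$ in an interval, then $m_\lambda$ is pure point there for almost every $\lambda$.

By (2), the probability measure $\tau_0\,s\,\mu_0(ds)$ has transform
$$\tau_0\big(1+z(\mathbf H-z)^{-1}_{00}\big)=\Big(\frac1{\tau_0}-\frac{cz}{c-\Sigma(z)}\Big)^{-1}.$$
Given the other waiting times, these measures form such a family, with the continuously distributed parameter $\lambda=1/\tau_0-1$. For almost every $r>0$, the two hypotheses follow respectively from $\operatorname{Im}\Sigma(r+\mathrm i0)>0$ and $\operatorname{Im}\Sigma(r+\mathrm i\eta)=O(\eta)$.

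In (A) and (B), Proposition 3 gives $\mathbb P(Y>0)>0$ at $\eta=0$ for late terms. There $Y=|\Gamma|^2\sum_iY_i$ with $\Gamma\ne0$. Hence $\mathbb P(Y=0)=\mathbb P(Y=0)^K$, so $Y>0$ almost surely.

In (C) and (D), $Y/\eta$ increases as $\eta$ decreases, because $\Gamma$ is a Stieltjes transform. Tightness therefore makes its limit almost surely finite.

The sequences were arbitrary, and every sequence with $T\to0$, $r\le2$ and $r^T\ge(1+\epsilon)\Theta T$ has a subsequence of type (C) or (D). These conclusions thus hold for almost every $r$ in the ranges of Theorems 1(i) and 2(i), once $r_0$ and $T_0$ are small. Fubini's theorem and the two facts above, applied at every node, prove both statements.

### 6.2 Local DOS

At $\eta=0$, put $v=cr\tau_0$ and $\zeta=c-\Sigma$. Then
$$\rho_0(r)=\frac{c\tau_0}\pi\,\frac{\operatorname{Im}\Sigma}{|\zeta-v|^2}. \tag{30}$$
Lemmas 4 and 5(a) pass to the limit $\eta\to0$. In (A) and (B) we have, in probability, $v\to0$, $\zeta\to b$ and $L^{-1}\ln\operatorname{Im}\Sigma\to-1$. Hence $L^{-1}\ln(\rho_0/\tau_0)\to-1$.

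If $r^T/(\Theta T)\to x$, then $\alpha\sim2Tx$ and $\kappa\sim2T\sqrt x$. Substitution into (4) proves Theorem 2(iii).

Now consider (A). By (30), $r\rho_0/v$ is the Cauchy density with parameter $\zeta$, evaluated at $v$. For bounded measurable $\Psi$, therefore,
$$\mathbb E[r\rho_0\,\Psi(v,\zeta)]=\mathbb E[\tilde\zeta\,p_v(\tilde\zeta)\,\Psi(\tilde\zeta,\zeta)],\qquad s\,p_v(s)=T(cr/s)^T\mathbf 1_{s\ge cr}.$$
The variable $\tilde\zeta$ has the law of $b-\sum_{i=1}^c\Delta_i$, so its density below $b/2$ is $O(\nu)$. That region contributes $O(\nu\sigma)$, by (8). Bounded convergence on the remaining region gives
$$\frac{\tilde\zeta\,p_v(\tilde\zeta)}{b\,p_v(b)}\longrightarrow1\quad\text{in }L^1.$$

It follows that $r\rho(r)\sim T(cr/b)^T$. It also follows that the $\mathbb P^*$-law of $(v,\zeta)$ approaches the $\mathbb P$-law of $(\tilde\zeta,\zeta)$ in total variation. Under the latter law, (30) becomes
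$$r\rho_0=\frac{\tilde\zeta}{\pi(1+\xi^2)\operatorname{Im}\Sigma}.$$
Since $\ln(1/r)=o(L)$, this proves Theorem 1(ii).

### 6.3 Fraction of extended modes

On the tree, $\lambda_0\tau^{-1}\le\mathbf H\le2\tau^{-1}$, where $\lambda_0=1-2\sqrt K/c>0$. In particular, $0$ is not an eigenvalue. Put $\Xi(s)=\mathbb E[s(\mathbf H+s)^{-1}_{00}]$. Operator monotonicity of the inverse gives
$$\mathbb E\frac{s\tau}{s\tau+2}\le\Xi(s)\le\mathbb E\frac{s\tau}{s\tau+\lambda_0}.$$
Both bounds equal $s^T(1+O(T))$, uniformly for $0<s\le1$. Moreover,
$$\Xi(rT^2)-T^2\le\mathbb E\mu_0([0,r))\le\mathbb E\mu_0([0,r])\le(1+T)\,\Xi(r/T).$$
At $r^T=(1\pm\epsilon)\Theta T$, both outer expressions are asymptotic to $r^T$. Together with Theorem 2(i), this proves Theorem 2(ii). ∎

## 7 Conclusions and future perspectives

Formula (4) governs both the sparsity of the slow modes and the low-temperature transition. At fixed temperature, resonances prevail over absorption as $r\to0$, and the modes remain extended. At low temperature, absorption by deeper traps prevails except for the slowest fraction $\Theta T$ of the modes.

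The size of $L$ suggests why the slow modes appear localised in simulations. For $c=5$ and $T=1.5$, the apparent edge in [3] lies at $r\approx0.04$ for a population of 2500, and extrapolates to $r\approx0.006$. At these rates (4) gives $e^L\approx10^4$ and $e^L\approx10^{18}$. This comparison is only indicative, since our constants $r_0$ and $T_0$ are not explicit.

Several questions remain open. Theorem 1 does not exclude a localised window at intermediate rates. Theorem 2 confines the transition to a window of relative width $o(1)$ in $r^T$, but does not show that it occurs at a single point. Our results describe the spectral weight after $N\to\infty$, and the shape of individual eigenvectors on finite graphs requires further work. The same is true of Erdős–Rényi and scale-free networks, where the cavity field is already random at $r=0$.

## References

[1] J.-P. Bouchaud, J. Phys. I France **2**, 1705 (1992).

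[2] C. Monthus and J.-P. Bouchaud, J. Phys. A **29**, 3847 (1996).

[3] R. G. Margiotta, R. Kühn and P. Sollich, *Spectral properties of the trap model on sparse networks*, arXiv:1802.10144.

[4] R. G. Margiotta, R. Kühn and P. Sollich, *Glassy dynamics on networks: local spectra and return probabilities*, arXiv:1906.07434.

[5] D. Tapias and P. Sollich, *Localization properties of the sparse Barrat–Mézard trap model*, arXiv:2201.03012.

[6] R. Abou-Chacra, P. W. Anderson and D. J. Thouless, J. Phys. C **6**, 1734 (1973).

[7] M. Aizenman, Rev. Math. Phys. **6**, 1163 (1994).

[8] M. Aizenman and S. Warzel, *Resonant delocalization for random Schrödinger operators on tree graphs*, J. Eur. Math. Soc. **15**, 1167 (2013), arXiv:1104.0969.

[9] R. Drogin and C. K. Smart, *The regular tree Anderson model at low disorder*, arXiv:2511.10564.

[10] V. Bapst, J. Math. Phys. **55**, 092101 (2014).

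[11] A. Aggarwal and P. Lopatto, *Mobility edge for the Anderson model on the Bethe lattice*, arXiv:2503.08949.

[12] S. Liu and P. Lopatto, *Mobility edge for the Anderson model on random regular graphs*, arXiv:2603.14230.

[13] A. D. Mirlin and Y. V. Fyodorov, Nucl. Phys. B **366**, 507 (1991).

[14] K. S. Tikhonov and A. D. Mirlin, Phys. Rev. B **99**, 214202 (2019).

[15] J. D. Miller and B. Derrida, J. Stat. Phys. **75**, 357 (1994).

[16] É. Brunet and B. Derrida, Phys. Rev. E **56**, 2597 (1997).

[17] B. Simon and T. Wolff, Comm. Pure Appl. Math. **39**, 75 (1986).

## Appendix A: Distribution of the real cavity fields

Write $\tilde V=cr\tau\lambda$, with $\lambda=1+\xi\eta/r$. For $s>0$,
$$p_{\tilde V}(s)=T(cr)^Ts^{-1-T}\,\mathbb E\big[\lambda^T;\ 0<\lambda\le s/(cr)\big].$$
The part with $\lambda>2$ is at most $Ts^{-1}\mathbb P(\lambda>2)$. For small $\eta$, therefore, $p_{\tilde V}\le C_\delta\nu$ on $[\delta,\infty)$. In (A)–(C), $p_{\tilde V}=(1+o(1))K\nu/(cb)$ on intervals shrinking to $b$. This remains true on the event $|V-\tilde V|\le h$, for any $h>0$ independent of $\eta$.

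**Proof of Lemma 4.** We may assume $\delta\le1/50$. Put $s_0=K\delta/(1+\delta)$, so that $\Phi$ maps $(s_0,K)$ onto $(\delta/K,\infty)$. We show that, for a large constant $B$, the recursion (10) preserves the bound
$$x^2p_\Delta(x)\le B\nu\qquad(x>\delta/K). \tag{31}$$
Assume (31) for the inputs. For $s\in(s_0,K)$, split $p_S(s)$ into four cases.

- If $\tilde V>\delta^2$, integration over $\tilde V$ bounds the contribution by $C_\delta\nu$.
- If $\tilde V\le\delta^2$ and no $\Delta_i$ exceeds $\delta/K$, then $S\le\delta+\delta^2<s_0$. There is no contribution.
- If $\tilde V\le\delta^2$ and exactly one $\Delta_i$ exceeds $\delta/K$, the other summands total at most $\delta^2+(K-1)\delta/K\le0.27s_0$. The contribution is at most $KB\nu/(0.73s)^2$.
- If at least two $\Delta_i$ exceed $\delta/K$, use the density bound for one and the probability bound for another. The contribution is at most $C_\delta(B\nu)^2$.

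For $x=\Phi(s)$, the output density satisfies $x^2p_\Delta(x)=K^{-2}s^2p_S(s)$. This is at most
$$C_\delta\nu+0.94B\nu+C_\delta(B\nu)^2,$$
which is at most $B\nu$ for large $B$ and small $\nu$.

Start the recursion from $\Gamma=0$, where (31) is trivial. The iterates are the fields of truncated branches, and they converge to $\Gamma$ by strong resolvent convergence. The bound passes to the limit.

Since $\delta$ is arbitrary, $p_\Delta\le C_\delta\nu$ on $[\delta,\infty)$. If a sum of at most $c$ terms exceeds $\delta$, one term exceeds $\delta/c$. This gives the bounds for $S$ and $W$. Finally, $p_{\tilde\Gamma}(x)=x^{-2}p_S(K-1/x)$. The resulting bound holds at every point for the version $p_{\tilde\Gamma}(x)=\pi^{-1}\mathbb E[Y/|x-\Gamma|^2]$, by Fatou's lemma. ∎

**Proof of Lemma 5.** (a) On $\{|\tilde\Gamma|\le\theta\}$, the identity $\Delta=\tilde\Gamma S/K$ gives $|\Delta|\le\min(2,\theta|S|/K)$. Put $m_1=\mathbb E[|\Delta|;|\tilde\Gamma|\le\theta]$. Subadditivity and (8) give
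$$m_1\le C\sigma+\theta m_1+2K\,\mathbb P(|\tilde\Gamma|>\theta).$$
The last probability is $O(\nu)$ and $\theta<1$, so (a) follows.

(b) Define
$$\phi_U=\lim_{\delta\downarrow0}\ \limsup\ \nu^{-1}\operatorname*{ess\,sup}_{|x-b|\le\delta}p_U(x).$$
These numbers are finite by Lemma 4, and $\phi_{\tilde V}=K/(cb)$.

When $S$ is near $b$, one summand exceeds $b/(2c)$, where its density is $O(\nu)$. The sum of the others is independent of it, and tends to zero in probability by (a). The same applies to $W$. Thus
$$\phi_S\le\phi_{\tilde V}+K\phi_\Delta,\qquad \phi_W\le\phi_{\tilde V}+(K-1)\phi_\Delta.$$
Since $\Phi(b)=b$ and $\Phi'(b)=K^2$, we have $\phi_\Delta=K^{-2}\phi_S$. Hence $\phi_\Delta\le\phi_{\tilde V}/(K^2-K)$ and $\phi_W\le1/b$. The value $W=b$ corresponds to $\tilde X=2/K$.

(c) Define $\phi^{(n)}$ like $\phi_\Delta$, but with lower limits and essential infima, for the density of $\Delta$ on the event $|\Gamma-\tilde\Gamma|\le(2cK^2)^nh$.

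In the joint recursion, let one summand of $S$ be near $b$, with its complex and real versions agreeing to this accuracy. Let all the others be near zero and agree to accuracy $h$, which has probability tending to one. The $c$ choices of the distinguished summand give disjoint events. On each, the output agrees to accuracy $(2cK^2)^{n+1}h$. Therefore
$$\phi^{(n+1)}\ge K^{-2}\big(\phi_{\tilde V}+K\phi^{(n)}\big),$$
and $\liminf_n\phi^{(n)}\ge\phi_{\tilde V}/(K^2-K)$.

The same construction for $W$ gives the lower bound $\phi_{\tilde V}+(K-1)\phi^{(n)}$, with accuracy $O(h)\le h/\sigma$ for each fixed $n$. Letting $n\to\infty$ gives $1/b$. ∎

## Appendix B: Quiet stretches

We prove Lemma 6. For $\gamma\in[-\theta,\theta]$, let
$$\omega=\Big|\frac{K-\gamma}{K-\gamma-W}\Big|.$$
At quiet sites the denominator is at least $(1+|W|)/C$. Hence $|\omega-1|$ and $|\partial_\gamma\omega|$ are at most $C\min(1,|W|)$. We first show that
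$$\mathbb E[\omega;\text{ quiet}]=1-a+O(\sigma|\gamma-1/K|)+o(\sigma). \tag{32}$$
By Lemma 5(a), it suffices to take $\gamma=1/K$.

The function $U(s)=s/(b-s)$ satisfies $U\circ\Phi=K^{-2}U$. Let $U_*$ be a smooth function equal to $U$ outside $(b/2,3b/2)$. It vanishes at zero and is bounded, together with its first two derivatives. Thus
$$|U_*(s+s')-U_*(s)-U_*(s')|\le C\min(1,|s|)\min(1,|s'|).$$
By independence and Lemmas 4 and 5(a), the following hold up to errors $O(\sigma^2)$:
$$\begin{aligned}\mathbb EU_*(S)&=\mathbb EU_*(\tilde V)+K\,\mathbb EU_*(\Delta),\\ \mathbb EU_*(\Delta)&=K^{-2}\,\mathbb EU_*(S),\\ \mathbb EU_*(W)&=\mathbb EU_*(\tilde V)+(K-1)\,\mathbb EU_*(\Delta).\end{aligned}$$
Solving these equations gives
$$\mathbb EU_*(W)=\frac cK\,\mathbb EU_*(\tilde V)+O(\sigma^2)=-a+O(\sigma^2).$$
The last step uses (3), and the fact that the density of $cr\tau$ and its derivative are $O(\nu)$ on $(b/2,3b/2)$.

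At a quiet site, either $W<b/2$ and $\omega=1+U_*(W)$, or $W>3b/2$ and $\omega=1+U_*(W)+2b/(W-b)$. Splitting at $W=1/\nu$ and using Lemma 4 shows that the extra term has mean $O(\nu\ln(1/\nu))=o(\sigma)$. Non-quiet sites have probability $O(\nu)$. This proves (32).

Next put $\hat\omega=\omega\exp(\sigma^{1/4}|\ln\omega|)$. Then $0\le\hat\omega-\omega\le C\sigma^{1/4}\min(1,|W|)$, so (32) also holds for $\hat\omega$. Moreover, $\hat R\le\prod_i\hat\omega_i$.

By (16), at a quiet site
$$|\gamma_i-1/K|\le\tfrac12|\gamma_{i-1}-1/K|+C\min(1,|W_i|).$$
Let $\psi_\pm(\gamma)=1\pm B\sigma|\gamma-1/K|$. For a large constant $B$, this contraction absorbs the $\gamma$-dependent error in (32). For some $\epsilon_*=o(\sigma)$ we obtain
$$\begin{aligned}\mathbb E[\hat\omega_i\psi_+(\gamma_i);\text{ quiet}\mid\gamma_{i-1}]&\le e^{-a+\epsilon_*}\psi_+(\gamma_{i-1}),\\ \mathbb E[\omega_i\psi_-(\gamma_i);\text{ quiet}\mid\gamma_{i-1}]&\ge e^{-a-\epsilon_*}\psi_-(\gamma_{i-1}).\end{aligned}$$
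Since $\psi_\pm=1+o(1)$, iteration of the first inequality proves (a).

The event $|W_i|>1/k$ contributes $O(k\sigma)$ to either expectation. Cleanliness involves at most $2k$ sites, and $k^2\sigma\to0$. A union bound proves (b). Iterating the second inequality with these restrictions proves (c) without the condition $|\ln R|\le t$.

By (a), the part with $|\ln R|>t$ is at most $2e^{-\sigma^{-1/4}}e^{-(a-\epsilon_*)\ell}$. This is negligible in (c), because $2\epsilon_*\ell\le\sigma^{-1/8}$. Finally, $\omega$ is bounded, so removing mass $O(\sigma^2)$ from the law of $\tilde X$ changes only $\epsilon_*$. ∎
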